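# Exact Arithmetic and Periodicity in the Continued Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Continued from a nonstandard start on a positive definite quadratic function, the conjugate gradient method need not terminate. It is shown that, for rational data and exact arithmetic, the number of digits in the $k$th point of a nonterminating run grows either like $k$ or like $k^2$, whereas steepest descent can need a number of order $3^k$. For the matrices $\operatorname{diag}(1,A,A)$, $A>1$, the ratios of successive function values are, after the first step, either constant or samples of a wave with period greater than three. The period is less than five for every start if and only if $A\le(11+5\sqrt5)/2$, which accounts for an observation of Crowder and Wolfe at $A=10$. When $A$ and two squared direction cosines are rational, the ratios can repeat exactly with the least periods 1, 4, 5, 6, 7 and 9, and no others. For $A=10$, the only such run is the example of Crowder and Wolfe.

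## Introduction

The conjugate gradient method [1] minimizes a positive definite quadratic function of $n$ variables in at most $n$ steps, if its first direction is that of steepest descent. Crowder and Wolfe [2] showed by example that with another first direction the *continued* method, which is never restarted, may converge only linearly. Powell [3] proved that from any downhill direction it either terminates or converges only linearly. A nonterminating run on rational data thus produces an infinite sequence of rational points. The arithmetic of that sequence is our subject.

Crowder and Wolfe left two experimental findings unexplained. Their trials were in three variables, about half of them with the matrix $\operatorname{diag}(0.1,1,1)$. The ratios of successive function values often seemed to follow a sine curve with a period of three to five steps. A search among the starting data then produced one run with constant ratios, and its starting vectors involve square roots.

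We explain both findings for that matrix. The period always lies between three and five. Their example is the only run with exactly periodic ratios in a natural class containing all rational starts, and its square roots cannot be removed. For arbitrary $n$ we determine how fast the digits can accumulate, and find that only two orders of growth are possible.

## Method of conjugate gradients

Let $f(x)=\frac12x^TQx$, with $Q$ symmetric and positive definite. Write $f_k=f(x_k)$, $g_k=Qx_k$ and $\gamma_k=g_k^Tg_k$. Given $x_0$ and any $d_0\ne0$, the method is

$$x_{k+1}=x_k+t_kd_k,\qquad d_{k+1}=-g_{k+1}+s_kd_k, \tag{1}$$

where $t_k=-g_k^Td_k/d_k^TQd_k$ and $s_k=g_{k+1}^TQd_k/d_k^TQd_k$. It stops if a gradient vanishes.

For $k\ge1$ the vector $g_{k+1}$ is orthogonal to $d_k$ and $d_{k-1}$, and hence to $g_k$. It follows that

$$g_{k+1}^Tg_k=0,\quad g_k^Td_k=-\gamma_k,\quad s_k=\gamma_{k+1}/\gamma_k,\quad f_k-f_{k+1}=\tfrac12t_k\gamma_k. \tag{2}$$

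Call the start *settled* if (2) also holds for $k=0$; its first two relations imply the other two. Discarding one step settles any start, and we suppose this done unless we say otherwise.

Put $a_k=1/t_k+s_{k-1}/t_{k-1}$ and $c_k=s_k/t_k^2$. Eliminating the directions from (1) gives, for $k\ge1$,

$$(Q-a_k)g_k=y+y',\qquad y=-g_{k+1}/t_k,\quad y'=-s_{k-1}g_{k-1}/t_{k-1}. \tag{3}$$

With $R=(z-Q)^{-1}$, define the rational functions

$$U_k(z)=\frac{g_k^TRg_k}{\gamma_k},\qquad V_k(z)=1-\frac{2g_{k+1}^TRg_k}{t_k\gamma_k}. \tag{4}$$

By (3), $R(y+y')=(z-a_k)Rg_k-g_k$. Taking inner products with $g_k$ and with $y-y'$, we obtain

$$V_k+V_{k-1}=2(z-a_k)U_k \tag{5}$$

and $2(c_kU_{k+1}-c_{k-1}U_{k-1})=(z-a_k)(V_k-V_{k-1})$. Consequently

$$\Delta(z)=V_k^2-4c_kU_kU_{k+1} \tag{6}$$

does not depend on $k$. The calculation remains valid at a terminal step, with $c_kU_{k+1}=y^TRy/\gamma_k=0$, so termination forces $\Delta\equiv1$.

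Suppose now that the run does not terminate. Let $\sqrt\Delta=1+O(z^{-2})$ be the formal series in $1/z$, and put

$$M_k=\frac{2U_k}{V_{k-1}+\sqrt\Delta}=\frac1z+\cdots,\qquad M=M_1.$$

From (5) and (6),

$$1/M_k=z-a_k-c_kM_{k+1},\qquad c_0U_0M^2-V_0M+U_1=0. \tag{7}$$

Thus the coefficients of the method form the continued fraction of an algebraic function. Let $p_k,q_k$ be the polynomial solutions of

$$Y_{k+1}=(z-a_k)Y_k-c_{k-1}Y_{k-1} \tag{8}$$

with $p_0=0$, $p_1=1$, $q_0=-1/c_0$, $q_1=0$. Then $p_k$ is monic of degree $k-1$, and induction with (7) gives

$$\Phi_k:=p_kM-q_k=c_1\cdots c_{k-1}M_1\cdots M_k=c_1\cdots c_{k-1}z^{-k}+\cdots. \tag{9}$$

If $M$ were a rational function, its denominator times $\Phi_k$ would be a nonzero polynomial vanishing at infinity for large $k$. Hence $\Delta$ is not a square, even over $\mathbb C$.

Finally, put $\theta_k=(-1)^k/(t_0\cdots t_{k-1})$. By (3), the vectors $\theta_kx_k$ satisfy (8) with $z$ replaced by $Q$, and the scalars $\theta_k$ satisfy it with $z=0$. Therefore

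$$\theta_kx_k=\theta_1p_k(Q)x_1-c_0q_k(Q)x_0,\qquad \theta_k=\theta_1p_k(0)-c_0q_k(0). \tag{10}$$

## The problem

Write a rational number or vector over its least common denominator. Its *height* $h$ is the logarithm of the largest absolute value among the numerators and the denominator, and so measures the number of digits. Each step of (1) is a nonlinear rational map, and one would expect it to multiply the height by a constant factor. We ask how fast $h(x_k)$ really grows, and when the ratios $f_{k+1}/f_k$ can repeat exactly.

Exact arithmetic has been used as an experimental control for conjugate gradients [4], but we know of no earlier answer to either question. The tools have a long history, however.

- Relations of the form (5) and (6) govern the discrete Neumann system and finite-gap Jacobi matrices [5, 6].
- Continued fractions of square roots were linked to multiples of a point on an elliptic curve by Adams and Razar [7]; Hone [8] treats their Hankel determinants.
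- Bombieri and Cohen [9] related the quadratic growth of heights of Padé approximants to points of infinite order on a Jacobian; see also Zannier [10]. Our second theorem adapts their idea.
- Slow growth of heights as a mark of integrability was proposed by Halburd [11].
- Rational cycles of the Lyness recurrence have been classified through Mazur's theorem [12], and we follow that strategy.

The contribution here is the reduction of the continued method to these objects, and the results about the method that follow from it.

## Example: Steepest descent needs exponentially many digits

The expectation of exponential growth is correct for steepest descent. Take $Q=\operatorname{diag}(1,2,3)$ and $g_0=(1,3,2)^T$. The $k$th gradient is a rational multiple of the integer vector $u_k$, where $u_0=g_0$ and $u_{k+1}=u_k'$ with

$$u'=(u^TQu)u-(u^Tu)Qu.$$

We claim that no prime $p$ divides all the components of any $u_k$. Modulo 2, every $u_k$ equals $(1,1,0)^T$. For odd $p$ the eigenvalues are distinct modulo $p$, and $u_1=(17,9,-22)^T\not\equiv0$. So it suffices to show, over the field of $p$ elements, that $u'\ne0$ implies $u''\ne0$.

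If $u^Tu=0$, then $u'$ is a nonzero multiple of $u$, and the assertion follows by homogeneity. Otherwise $Qu$ lies in the span of $u$ and $u'$. Suppose that $u''=0$, and note that $u'^Tu=0$. There are two cases.

1) $u'^Tu'\ne0$. Then $u'$ is an eigenvector, with a single nonzero component. Orthogonality makes that component of $u$ zero, and so that of $u'$ is zero too, a contradiction.

2) $u'^Tu'=0$. Then $u'^TQu'=0$, so $u'$ is orthogonal to $u$, $Qu$ and $Q^2u$. These span a coordinate subspace containing $u'$, whence $u'=0$, again a contradiction.

Now let $v_k=u_k/|u_k|$ and $\sigma_k=|Qv_k-(v_k^TQv_k)v_k|$, so that $|u_{k+1}|=\sigma_k|u_k|^3$. As in Akaike [13], $\sigma_{k+1}\ge|v_k^TQv_{k+1}|=\sigma_k$. Since $\sigma_0^2=61/196>1/4$, we find

$$|u_k|^2\ge2\cdot7^{3^k}.$$

The numerator of $g_k$ is an integer multiple of $u_k$. The thirtieth gradient therefore has more than $10^{13}$ decimal digits.

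## Theorem: Growth is at worst quadratic

*Let $Q$, $x_0$ and $d_0$ have integer entries, the start not necessarily being settled. Let these entries and $n$ be at most $e^\beta$ in absolute value, with $\beta\ge1$. In a nonterminating run,*

$$h(x_k)\le C\beta k^2\qquad(k\ge1),$$

*where $C$ is an absolute constant.*

The constants in this section are absolute. After one step is discarded, $x_0,x_1,t_0$ and $c_0$ have height $O(\beta)$.

Replacing $Q$ by $NQ$, and $d_0$ by $Nd_0$, leaves the points $x_k$ unchanged. It multiplies the coefficient of $z^{-j-1}$ in $U_k$ by $N^j$, and that in $V_k$ by $N^{j+1}$. Since $Q$ is integral, all the coefficients of $U_0,U_1,V_0$ have a common denominator of size $e^{O(\beta)}$. We may thus choose an integer $N=e^{O(\beta)}$ so that these coefficients, as well as $c_0$ and $\theta_1$, become integers. Let $L=e^{O(\beta)}$ be the largest eigenvalue of the new $Q$.

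Write the second equation of (7) as

$$M=U_1+c_0U_0M^2-(V_0-1)M.$$

It determines the coefficients of $M=\sum_{j\ge0}\mu_jz^{-j-1}$ recursively, and shows that they are integers.

By (9), the coefficients of $z^{-1},\dots,z^{-(k-1)}$ in $p_kM$ vanish. This is a linear system for the $k-1$ lower coefficients of $p_k$. Column operations with $p_1,\dots,p_{k-1}$ make its matrix triangular, so its determinant is

$$H_k=\det(\mu_{i+j})_{0\le i,j\le k-2}=\prod_{i=1}^{k-1}c_1\cdots c_{i-1}>0. \tag{11}$$

By Cramer's rule, $H_kp_k$ has integer coefficients. So has $H_kq_k$, the polynomial part of $H_kp_kM$.

It remains to estimate sizes. For $k\ge1$, (3) gives $1/t_k\le a_k=g_k^TQg_k/\gamma_k\le L$. Also

$$\gamma_{k+1}\le|g_{k+1}-g_k|^2=t_k^2|Qd_k|^2\le Lt_k\gamma_k,$$

so that $c_k\le L^2$ and $H_k\le L^{k^2}$. The recurrence (8) bounds $|\theta_k|$ and $|\theta_kx_k|$ by $e^{O(\beta k)}$.

Multiply both equations (10) by $H_k$ and by a common denominator of $x_0$ and $x_1$. This expresses $x_k$ as an integer vector divided by a nonzero integer, both of size $e^{O(\beta k^2)}$, which proves the theorem.

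By (1) and (2), the heights of $t_k,s_k$ and $d_k$ obey bounds of the same order. Hence $k$ steps can be executed exactly in time polynomial in $k$, $n$ and $\beta$.

## Theorem: Growth is either linear or quadratic

Let the data be rational and the run nonterminating. Since $\Delta$ is not a square, $\mathbb Q(z,\sqrt\Delta)$ is the function field of a smooth projective curve $\Gamma$. This curve has two rational points $\infty_\pm$ over $z=\infty$, at which $\sqrt\Delta=\pm1$. Let $\Pi$ be the class of $\infty_+-\infty_-$ in its Jacobian.

*If $\Pi$ has finite order, then $h(x_k)$ lies between two positive multiples of $k$ for all large $k$. If $\Pi$ has infinite order, it lies between two positive multiples of $k^2$.*

Here the constants depend on the data. Let $\mathcal O$ be the ring of functions in the field with no poles except at $\infty_\pm$, and let a star denote the change of sign of $\sqrt\Delta$. By (6), $M_kM_k^*=U_k/(c_{k-1}U_{k-1})$. Hence $\Phi_k\Phi_k^*$ is a constant multiple of $U_k/U_0$, and $\Phi_k$ has a zero of order $k$ at $\infty_+$ and a pole of order $k$ at $\infty_-$.

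Choose a nonzero polynomial $u(z)$, of degree $\ell$, with $uM\in\mathcal O$. Then $u\Phi_k\in\mathcal O$, and its divisor is

$$D_k+(k-\ell)\infty_+-(k+\ell)\infty_-, \tag{12}$$

where $D_k$ is effective of degree $2\ell$ and lies over the zeros of the polynomial $u^2U_k/U_0$. We consider the two cases.

1) $\Pi$ has infinite order. We use two standard facts [14, Part B]. The Néron–Tate height $\hat h$ is a nonnegative quadratic form on the algebraic points of the Jacobian, vanishing only at points of finite order. For algebraic points $S$ of $\Gamma$, it satisfies $\hat h([S-\infty_-])=O(1+h(z(S)))$, where $h$ is extended to algebraic numbers as the Weil height.

For $S$ in $D_k$, the number $z(S)$ is a root either of a fixed polynomial or of $g_k^T\operatorname{adj}(z-Q)g_k$. Its height is therefore $O(1+h(x_k))$. By (12),

$$(k-\ell)\Pi=-\sum_{S\in D_k}[S-\infty_-].$$

The triangle inequality for $\hat h^{1/2}$ gives $(k-\ell)^2\hat h(\Pi)=O(1+h(x_k))$. This is the lower bound, and the upper bound is the preceding theorem.

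2) $\Pi$ has finite order $N$. Then $\mathcal O$ has a unit $\varepsilon$ with divisor $N(\infty_+-\infty_-)$. Write $k=jN+i$, with $0\le i<N$. Let $W_i$ be the finite-dimensional space of $\psi\in\mathcal O$ having order at least $i-\ell$ at $\infty_+$ and at least $-i-\ell$ at $\infty_-$. Put $\mathcal L=u(\mathbb Q[z]M+\mathbb Q[z])\subset\mathcal O$.

Up to a scalar factor, $\varepsilon^{-j}u\Phi_k$ is the only $\psi\in W_i$ with $\varepsilon^j\psi\in\mathcal L$. Indeed, if $\varepsilon^j\psi=u(pM-q)$, then $pM-q=O(z^{-k})$ and $pM^*-q=O(z^k)$. Since $M^*-M=\sqrt\Delta/(c_0U_0)$ has exact order $z$, the degree of $p$ is at most $k-1$. By (11), the pair $(p,q)$ is then proportional to $(p_k,q_k)$.

Both $\mathcal L$ and $\mathcal O$ have rank two over $\mathbb Q[z]$, so $v\mathcal O\subset\mathcal L$ for some nonzero polynomial $v$. Let $\chi$ be the characteristic polynomial of $Q$, and let $I=z\chi v\mathcal O$. Multiplication by $\varepsilon$ on the finite-dimensional algebra $\mathcal O/I$ is a fixed rational matrix, whose $j$th power has height $O(k)$.

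The condition $\varepsilon^j\psi\in\mathcal L$ is thus a linear system of bounded size, with entries of height $O(k)$. It has a nonzero solution $\psi$ of height $O(k)$, and $\varepsilon^j\psi$ modulo $I$ has height $O(k)$ as well. Because $I\subset z\chi\mathcal L$, a fixed linear map recovers from it the residues of $(p_k,q_k)$ modulo $z\chi$, up to a common factor. These residues determine $x_k$ through (10), so $h(x_k)=O(k)$.

Lastly, the $x_k$ are nonzero and tend to zero at least geometrically [2]. Their denominators therefore grow at least geometrically, which gives the linear lower bound. We shall see below that both cases occur.

## Theorem: The period lies between three and five

From now on $Q=\operatorname{diag}(1,A,A)$, with $A>1$. Apart from scale, the matrix of [2] is the case $A=10$.

*In a nonterminating run from a settled start, either the ratios $f_{k+1}/f_k$ are constant, or*

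$$f_{k+1}/f_k=F(k/T),$$

*where $T>3$ and $F$ is a real analytic function of period one, with a single maximum and a single minimum in each period. The number $T$ constructed below is less than five for all such runs if and only if $A\le(11+5\sqrt5)/2=11.09\ldots$*

Let $w_k$ be the squared cosine of the angle between $g_k$ and the first axis. Put

$$m_k=(A-1)w_k,\qquad X_k=-\frac{Af_{k+1}}{f_k-f_{k+1}},\qquad \varpi=(z-1)(z-A).$$

Since $g_{k+1}^TQ^{-1}g_k=2f_{k+1}$, we find from (2) and (4) that $V_k(0)=1-2X_k/A$ and $\Delta(0)=1$. As $V_k=1+O(z^{-2})$, it follows that

$$U_k=(z-1-m_k)/\varpi,\qquad V_k=1-2X_k/\varpi.$$

The eigenvalue 1 is simple, so the double poles at $z=1$ cancel in (6). Thus $\varpi^2(\Delta-1)$ is a polynomial of degree at most two vanishing at 0 and 1. It equals $-4bz(z-1)$ for some constant $b$. With $m=z-1$, (6) and (5) become

$$c_k(m-m_k)(m-m_{k+1})=X_k^2-m(m+1-A)X_k+bm(m+1), \tag{13}$$

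$$X_k+X_{k-1}=m_k(m_k+1-A). \tag{14}$$

Comparison of coefficients in (13) gives

$$c_k=b-X_k,\qquad c_km_km_{k+1}=X_k^2,\qquad c_k(m_k+m_{k+1})=-(A-1)X_k-b. \tag{15}$$

In particular $m_k>0$. Solving these equations, we obtain

$$\frac{f_{k+1}}{f_k}=\frac{m_km_{k+1}}{(1+m_k)(1+m_{k+1})},\qquad \delta:=\frac bA=\frac{m_km_{k+1}(A-1-m_k-m_{k+1})}{(1+m_k+m_{k+1})^2}. \tag{16}$$

The orthogonality of $g_k$ and $g_{k+1}$ gives $w_k+w_{k+1}\le1$, so $b\ge0$. The run is nonterminating exactly when $\Delta\not\equiv1$, that is, when $b>0$.

Every pair $w_0,w_1>0$ with $w_0+w_1<1$ occurs. Choose orthonormal vectors $v,v'$ with first components $\sqrt{w_0},\sqrt{w_1}$, and set

$$g_0=v,\qquad g_1=\frac{v^TQ^{-1}v'}{v'^TQ^{-1}v'}\,v'.$$

Take $d_0$ along $Q^{-1}(g_1-g_0)$, scaled so that $g_0^Td_0=-1$. Then $g_1^Td_0=0$, and the start is settled. Every settled start with these $w_0,w_1$ has this form, up to scale and an orthogonal transformation commuting with $Q$.

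Define $\zeta>1$ by $A=\zeta(2\zeta-1)$. At $m=m_k$, the right side of (13) has the real root $X_k$, so

$$4b\le\frac{m_k(A-1-m_k)^2}{m_k+1}.$$

On $0<m_k<A-1$ this bound has its only maximum at $m_k=\zeta-1$. Hence

$$0<b\le b_*:=\zeta(\zeta-1)^3.$$

By (16), $b=b_*$ when $m_0=m_1=\zeta-1$, and by continuity every $b$ in $(0,b_*]$ occurs. If $b=b_*$, all the $m_k$ equal $\zeta-1$, and the ratios are constant and equal to $(1-1/\zeta)^2$. For $A=10$ this gives $w_k=1/6$ and the ratio $9/25$, which is the example of [2].

Now let $b<b_*$. By (13), the points $Z_k=(X_k,\ m_k(X_k-b))$ lie on

$$E:\qquad Y^2+(1-A)XY-bY=X^3-bX^2. \tag{17}$$

This is Tate's normal form of an elliptic curve [15], and one of its two parameters is the condition number of $Q$. Its discriminant is

$$16b^3(b-b_*)\bigl(b-\tfrac1{16}(2\zeta-1)(2\zeta+1)^3\bigr)>0.$$

The real curve therefore consists of an oval and an unbounded component. For $P=(0,0)$, the addition law gives

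$$2P=(b,bA),\quad -2P=(b,0),\quad 3P=(A,b-A),\quad 4P=\bigl(\delta(\delta-1),\ \delta^2(A-\delta+1)\bigr).$$

By (13), $-Z_k=(X_k,\ m_{k+1}(X_k-b))$. By (13) and (14), the line $Y=m_{k+1}(X-b)$ meets $E$ in $(b,0)$, $-Z_k$ and $Z_{k+1}$, counted with multiplicity. Thus

$$Z_{k+1}=Z_k+2P. \tag{18}$$

An abscissa $X$ belongs to a real point when $4X^2(X-b)+((A-1)X+b)^2\ge0$. This fails at $X=-b/(A-1)$, and by (15) we have $X_k<-b/(A-1)<0$. So the $Z_k$ lie on the oval and $P$ lies on the unbounded component.

That component is a group isomorphic to $\mathbb R/\mathbb Z$, on which the abscissa decreases strictly as the distance from zero increases. Choose the orientation so that $P$ corresponds to $\varphi\in(0,\frac12)$. The abscissa of $2P$ exceeds that of $P$, so $2\varphi$ is nearer to an integer than $\varphi$ is. This means that

$$\tfrac13<\varphi<\tfrac12. \tag{19}$$

Put $T=1/(1-2\varphi)>3$. By (18), each step moves $Z_k$ through the fraction $1/T$ of a circuit of the oval. On the oval the abscissa has one maximum and one minimum, and $f_{k+1}/f_k=X_k/(X_k-A)$ is a monotone function of it. This defines $F$.

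The points $2P$ and $3P$ lie at distances $1-2\varphi$ and $3\varphi-1$ from zero, and have abscissae $b$ and $A$. Hence $T<5$ if and only if $b<A$. This holds for all $b<b_*$ exactly when $b_*\le A$, that is, when $\zeta^2-3\zeta+1\le0$. The last condition is equivalent to $A\le(11+5\sqrt5)/2$, and the proof is complete.

## Theorem: Only six exact periods occur

Say that a run from a settled start is of *rational type* if $A$, $w_0$ and $w_1$ are rational. This includes all runs with rational data, and also the example of [2].

*Let $Q=\operatorname{diag}(1,A,A)$, $A>1$, and consider a nonterminating run of rational type.*

*(a) If the ratios $f_{k+1}/f_k$ are eventually periodic, their least period is 1, 4, 5, 6, 7 or 9. Each of these occurs for a suitable $A$.*

*(b) Otherwise $h(f_{k+1}/f_k)=\eta k^2+O(k)$ for some $\eta>0$.*

*(c) For $A=10$, eventually periodic ratios occur only in the example of Crowder and Wolfe, up to scale and symmetry. They never occur with rational starting vectors.*

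The case $b=b_*$ gives period one, so let $b<b_*$. By (16), $E$ and $Z_0$ are defined over $\mathbb Q$.

Suppose that $X_{k+j}=X_k$ for all large $k$. Then $Z_k+2jP=\pm Z_k$. If $2jP\ne0$, we have $2Z_k=-2jP$ for all large $k$, whence $4P=0$, contrary to (19). So the ratios are eventually periodic exactly when $P$ has finite order, and their least period is the order of $2P$.

Mazur's theorem [16] states that a rational point of finite order on an elliptic curve over $\mathbb Q$ has order at most 10 or equal to 12. The fractions allowed by (19) are then

$$\varphi=\tfrac38,\ \tfrac25,\ \tfrac5{12},\ \tfrac37,\ \tfrac49,$$

for which $T$ and the order of $2P$ both equal $4,5,6,7,9$, respectively.

To exhibit these periods, note from (13) and (14) that $X_kX_{k-1}=bm_k(m_k+1)$. Then (15) gives $c_kc_{k-1}=b(b+Am_k)$, and so

$$m_{k+1}m_{k-1}=\frac{\delta(1+m_k)^2}{\delta+m_k}. \tag{20}$$

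Each row below can be checked directly from (16) and (20). The construction of the preceding section supplies the starting vectors.

| Period | $A$ | $\delta$ | One cycle of $m_k$ |
|---|---|---|---|
| 4 | 30/7 | 1/7 | 1, 1, 1/2, 1/2 |
| 5 | 15 | 1 | 1/2, 1, 4, 5, 3/2 |
| 6 | 156/5 | 17/5 | 1, 2, 17/3, 25/3, 49/11, 17/11 |
| 7 | 56 | 8 | 2, 4, 25/3, 32/3, 7, 16/5, 9/5 |
| 9 | 294 | 43 | 8, 27, 301/5, 289/5, 49/2, 43/6, 7/3, 25/17, 43/17 |

In the second row, (20) is the Lyness recurrence $m_{k+1}m_{k-1}=1+m_k$, and the ratios run through $\frac16,\frac25,\frac23,\frac12,\frac15$ forever. This proves (a).

If $P$ has infinite order, let $\hat h$ be the canonical height on $E$, normalized to differ from the height of the abscissa by a bounded amount [14]. Then

$$h(X_k)=\hat h(Z_0+2kP)+O(1)=4\hat h(P)k^2+O(k),$$

with $\hat h(P)>0$. The ratio is a fixed fractional linear function of $X_k$, and (b) follows.

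For $A=10$ we have $T<5$, so the only candidate besides period one is period four. That requires $4P$ to have order two, which by the formula for $4P$ means

$$A\delta=(2\delta-1)(\delta-1).$$

The equation $2\delta^2-13\delta+1=0$ has discriminant 161, and so has no rational root. There remains the constant case $w_0=w_1=1/6$.

If $g_0$ and $g_1$ are rational and orthogonal, then $w_0w_1(1-w_0-w_1)$ is a rational square. Its square root is, up to sign, the product of the first components of $g_0$, $g_1$ and $g_0\times g_1$, divided by $\gamma_0\gamma_1$. In the constant case its value is $1/54$, which is not a square. This proves (c).

By (b) and (c), every nonterminating run with rational data and $A=10$ has quadratic growth of heights. Linear growth occurs for

$$Q=\operatorname{diag}(25,52,52),\qquad g_0=(5,1,8)^T,\qquad g_1=\tfrac3{13}(5,7,-4)^T,$$

with $d_0$ along $Q^{-1}(g_1-g_0)$. Here $\zeta=13/10$ and $m_k=\zeta-1$ for all $k$. By (2), $t_k$ and $s_k$ are then constant, so (1) is a fixed rational linear recurrence.

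## Conclusion

A nonstandard start can deprive the conjugate gradient method of termination, but the method retains an algebraic structure. On a positive definite quadratic with rational data, a nonterminating run accumulates digits either linearly or quadratically, where steepest descent may accumulate them exponentially. For the matrices $\operatorname{diag}(1,A,A)$, a step of the method is an addition on an elliptic curve. This explains the periods of three to five steps seen by Crowder and Wolfe, and shows why their example was hard to find.

The results concern exact arithmetic. We have not classified the exact periods when $Q$ has three or more distinct eigenvalues, where $\Gamma$ can have genus two or more.

## References

1. M. R. Hestenes and E. Stiefel, "Methods of Conjugate Gradients for Solving Linear Systems," *J. Res. NBS* **49**, 409–436 (1952).
2. H. Crowder and P. Wolfe, "Linear Convergence of the Conjugate Gradient Method," *IBM J. Res. Develop.* **16**, 431–433 (1972).
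3. M. J. D. Powell, "Some Convergence Properties of the Conjugate Gradient Method," *Math. Programming* **11**, 42–49 (1976).
4. J. Dvornik, A. Jaguljnjak Lazarevic, D. Lazarevic and M. Uros, "Exact Arithmetic as a Tool for Convergence Assessment of the IRM-CG Method," arXiv:1906.06067 (2019).
5. O. Ragnisco, "A Discrete Neumann System," *Phys. Lett. A* **167**, 165–171 (1992).
6. G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices*, American Mathematical Society, 2000.
7. W. W. Adams and M. J. Razar, "Multiples of Points on Elliptic Curves and Continued Fractions," *Proc. London Math. Soc.* **41**, 481–498 (1980).
8. A. N. W. Hone, "Continued Fractions and Hankel Determinants from Hyperelliptic Curves," *Comm. Pure Appl. Math.* **74**, 2310–2347 (2021).
9. E. Bombieri and P. B. Cohen, "Siegel's Lemma, Padé Approximations and Jacobians," *Ann. Scuola Norm. Sup. Pisa* **25**, 155–178 (1997).
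10. U. Zannier, "Hyperelliptic Continued Fractions and Generalized Jacobians," *Amer. J. Math.* **141**, 1–40 (2019).
11. R. G. Halburd, "Diophantine Integrability," *J. Phys. A* **38**, L263–L269 (2005).
12. A. Gasull, V. Mañosa and X. Xarles, "Rational Periodic Sequences for the Lyness Recurrence," *Discrete Contin. Dyn. Syst.* **32**, 587–604 (2012).
13. H. Akaike, "On a Successive Transformation of Probability Distribution and Its Application to the Analysis of the Optimum Gradient Method," *Ann. Inst. Statist. Math.* **11**, 1–16 (1959).
14. M. Hindry and J. H. Silverman, *Diophantine Geometry: An Introduction*, Springer, 2000.
15. D. S. Kubert, "Universal Bounds on the Torsion of Elliptic Curves," *Proc. London Math. Soc.* **33**, 193–237 (1976).
16. B. Mazur, "Modular Curves and the Eisenstein Ideal," *Publ. Math. IHÉS* **47**, 33–186 (1977).
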